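\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\renewcommand{\thethm}{\arabic{section}.\arabic{thm}}
\renewcommand{\thelem}{\arabic{section}.\arabic{lem}}
\renewcommand{\theprop}{\arabic{section}.\arabic{prop}}
\renewcommand{\thedefn}{\arabic{section}.\arabic{defn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The critical noise of infinite-population Hegselmann--Krause dynamics on the full line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finitely many Hegselmann--Krause (HK) agents on the line quasi-synchronize exactly when the noise amplitude is at most the confidence threshold $\epsilon$. This criterion rejects all Gaussian noise, however weak, and does not tell how much noise a large group can bear. We determine the critical noise in the infinite-population limit of the same model: its variance is $\sigma_c^2=2\epsilon^2/3$. For a class of smooth noises containing the Gaussian and some bounded laws, every initial distribution disperses when $\sigma\ge\sigma_c$, and obeys a central limit theorem with variance $\sigma^2-\sigma_c^2$ when $\sigma>\sigma_c$. For $\sigma$ slightly below $\sigma_c$ there is a self-confined stationary cluster, whose width has order $(\sigma_c-\sigma)^{-1/2}$ and whose limiting shape is explicit. For Laplace noise, a stationary cluster exists if and only if $\sigma<\sigma_c$. The main tool is an inequality, with sharp leading constant, for the mass moved by one averaging step.
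\end{abstract}

\section{Introduction}

A basic question about self-organizing systems is whether a local rule can hold a large group together against random fluctuations when no boundary helps it. The Hegselmann--Krause (HK) model \cite{Krause,HK} is a simple setting in which to ask it. Each agent moves to the average of the agents within distance $\epsilon$ and is then perturbed by noise.

Su, Chen and Hong \cite{SCH} proved that weak noise synchronizes this system on a bounded interval. Su, Guo, Chen and Chen \cite{SGCC} removed the boundary. They showed that, under non-degenerate i.i.d.\ noise, $n\ge2$ agents on the line eventually remain within distance $\epsilon$ of each other if and only if the noise is supported in an interval of length $\epsilon$. Higher dimensions were studied in \cite{SJYC}. This threshold is decided by extreme values, since a single stray agent violates quasi-synchronization. It does not distinguish weak Gaussian noise from strong Gaussian noise, and it leaves open when the bulk of the population is lost.

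That question has been studied mostly on bounded domains. Pineda, Toral and Hern\'andez-Garc\'ia \cite{PTH}, Garnier, Papanicolaou and Yang \cite{GPY}, and Wang, Li, E and Chazelle \cite{WLEC} linearized mean-field equations at the uniform state. In particular, the long-wave instability condition for an asynchronous model in \cite[Eq.~(7)]{PTH} amounts to a noise variance of $2\epsilon^2/3$ per averaging step. Thus the constant found below was anticipated by linear analysis. Rigorous nonlinear phase transitions on the circle are established in \cite{CGPS,MR}. They concern a continuous-time model in which the interaction is divided by the population size instead of the number of neighbors (see \cite{GGPS} on this distinction). That model has a free energy, but on the full line the free energy has no ground state at any positive noise level \cite{CDP}. These methods do not apply to the original averaging rule, which is not reciprocal.

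In this paper we keep the update rule of \cite{SGCC} and let the number of agents tend to infinity. We prove that the resulting dynamics on $\R$ has a phase transition at $\sigma_c^2=2\epsilon^2/3$. For Gaussian noise, and more generally for the regular noises of Definition \ref{regular}, every initial distribution disperses when $\sigma\ge\sigma_c$, while stationary clusters exist for all $\sigma$ in an interval $(\sigma_0,\sigma_c)$. For Laplace noise we prove that stationary clusters exist exactly when $0<\sigma<\sigma_c$.

Besides locating the transition, we describe both sides of it for regular noise. Above $\sigma_c$ the interaction never becomes negligible, however dilute the population is. Asymptotically it removes exactly $2\epsilon^2/3$ from the variance of each step. Just below $\sigma_c$ the cluster has, to leading order, the shape of a power of the hyperbolic secant. The dispersal results need no smallness, symmetry or moment assumption on the initial distribution. They rest on a bound for the mass flux of one HK step, which replaces the free energy.

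Section \ref{model} gives the model and definitions. Section \ref{results} contains the theorems and their proofs, Section \ref{examples} gives examples, and Section \ref{concl} concludes.

\section{Model and definitions}\label{model}

Let $\mathcal V=\{1,\dots,n\}$. The system of \cite{SGCC} is
\begin{equation}\label{HKn}
x_i(t+1)=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j(t)+\xi_i(t+1),\qquad
\mathcal N_i(t)=\{j\in\mathcal V:|x_j(t)-x_i(t)|\le\epsilon\}.
\end{equation}
We assume that the noises are i.i.d.\ with an even density $\nu$ of variance $\sigma^2>0$. The initial states are independent of the noises and are i.i.d.\ with an arbitrary law $\mu_0$. For a probability measure $\mu$ put
\[
b_\mu(x)=\frac{\int_{|z-x|\le\epsilon}(z-x)\,\mu(dz)}{\mu([x-\epsilon,x+\epsilon])},\qquad F_\mu(x)=x+b_\mu(x),
\]
with $b_\mu=0$ where the denominator vanishes. The infinite-population dynamics is
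\begin{equation}\label{MF}
\mu_{t+1}=\nu*\big((F_{\mu_t})_\#\mu_t\big),
\end{equation}
where $F_\#\mu$ is the image of $\mu$ under $F$. For $t\ge1$, $\mu_t$ has a density $\rho_t$, and we denote its distribution function by $H_t$. We write $\|\cdot\|$ for the norm of $L^2(\R)$.

\begin{defn}
Let $Q(t)=\sup_x\mu_t([x,x+\epsilon])$.\\
(i) The system \emph{disperses} if $Q(t)\to0$.\\
(ii) It \emph{spreads diffusively} if it obeys the bounds of the heat kernel, namely
\begin{equation}\label{diff}
\|\rho_t\|^2+\sum_{s>t}\|\rho_s'\|^2=O(t^{-1/2}).
\end{equation}
(iii) A \emph{stationary cluster} is a probability measure on $\R$ that is fixed by (\ref{MF}).
\end{defn}

\begin{defn}\label{regular}
Let $Z(z)=1+z+z^2/2+z^3/6$. The noise is \emph{regular} if it has the law of $\sigma\zeta$, where $\zeta$ has variance one and an even $C^\infty$ density whose derivatives of all orders $j\ge0$ are $O(e^{-c|x|})$ for some fixed $c>0$, and
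\begin{equation}\label{reg}
|Ee^{ik\zeta}|\le 1/Z(k^2/2)\quad(k\in\R),\qquad K:=E\zeta^4>9/5 .
\end{equation}
\end{defn}

Gaussian noise is regular, because $Z(z)\le e^z$. Bounded examples are given in Section \ref{examples}. Expanding (\ref{reg}) at $k=0$ shows that $K\le3$.

The following standard coupling connects (\ref{MF}) with (\ref{HKn}). Let $S_n(t)$ be the largest fraction of agents that lie within distance $\epsilon$ of each other at time $t$. Quasi-synchronization in finite time means that $S_n(t)=1$ for all large $t$.

\begin{lem}\label{LLN}
For every $t\ge1$, the empirical distribution function of the $x_i(t)$ converges uniformly to $H_t$ in probability as $n\to\infty$. In particular $S_n(t)\to Q(t)$ in probability.
\end{lem}
\begin{proof}
Put $\bar x_i(0)=x_i(0)$ and $\bar x_i(t+1)=F_{\mu_t}(\bar x_i(t))+\xi_i(t+1)$. The $\bar x_i(t)$ are i.i.d.\ with law $\mu_t$. We show by induction that $x_1(t)-\bar x_1(t)\to0$ in probability. For $t=1$ this is the law of large numbers, conditionally on $x_1(0)$.

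Suppose it holds at time $t\ge1$. By exchangeability and the continuity of $H_t$, the assertion of the lemma holds at time $t$. Hence the numerator and denominator defining $b$ for the empirical measure converge uniformly in probability. Their limits are continuous, and the limiting denominator is a.s.\ positive at $\bar x_1(t)$. This gives the claim at time $t+1$.
\end{proof}

\section{Main Results}\label{results}

Throughout, $\sigma_c=\sqrt{2/3}\,\epsilon$.

\begin{thm}[Critical variance for regular noise]\label{main}
Consider (\ref{MF}) with regular noise $\sigma\zeta$, the law of $\zeta$ being fixed.
\begin{enumerate}
\item[(i)] If $\sigma\ge\sigma_c$, the system disperses from every $\mu_0$. More precisely, $Q(t)\le Ct^{-1/8}$ with $C$ independent of $\mu_0$. In particular there is no stationary cluster.
\item[(ii)] For every $\mu_0$, the system spreads diffusively if and only if $\sigma>\sigma_c$. In that case, if $X_t$ has law $\mu_t$, then $X_t/\sqrt t$ converges in distribution to $N(0,\sigma^2-\sigma_c^2)$.
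\item[(iii)] There is $\sigma_0<\sigma_c$ such that every $\sigma\in(\sigma_0,\sigma_c)$ admits an even stationary cluster with exponentially decaying tails. Let $X$ have this law and put $\eta^2=45(\sigma_c^2-\sigma^2)/(2\epsilon^2)$. As $\sigma\uparrow\sigma_c$, the density of $\eta X/\epsilon$ converges in $L^1$ to a multiple of $\cosh^{-h/q}(qx)$, where $q>0$ and
\begin{equation}\label{consts}
A=\frac{39-5K}6,\quad B=3A-\frac{15}2,\quad h=(5-A)^{-1/2},\quad 2Aq^2+Bhq=1 .
\end{equation}
\end{enumerate}
\end{thm}

Thus $\sigma_c$ is the supremum of the noise levels at which a stationary cluster exists. Laplace noise is not regular, but it has the same critical value, and for it we can treat the whole subcritical range.

\begin{thm}[Critical variance for Laplace noise]\label{laplace}
Let $\nu(y)=e^{-|y|/a}/(2a)$, so that $\sigma^2=2a^2$. Then (\ref{MF}) has a stationary cluster if and only if $\sigma<\sigma_c$. For every such $\sigma$ there is one that is even and unimodal, with exponentially decaying tails.
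\end{thm}

By scaling we assume from now on that $\epsilon=1$, so that $\sigma_c^2=2/3$. Conclusions (i) and (ii) of Theorem \ref{main} come from two propositions.

\begin{prop}[Decay at and above the critical variance]\label{decay}
For regular noise with $\sigma\ge\sigma_c$, we have $\|\rho_t\|^2\le Ct^{-1/4}$ with $C$ independent of $\mu_0$. If $\sigma>\sigma_c$, then (\ref{diff}) holds.
\end{prop}

\begin{prop}[Diffusive limit]\label{clt}
Let the noise be regular, with any $\sigma>0$. If a solution satisfies (\ref{diff}), then $\sigma>\sigma_c$ and $X_t/\sqrt t$ converges in distribution to $N(0,\sigma^2-2/3)$.
\end{prop}

\noindent\emph{Proof of Theorem \ref{main} (i) and (ii):} Combine the two propositions with the Cauchy--Schwarz bound $Q(t)\le\|\rho_t\|$. \hfill$\Box$

\medskip
We first record some identities. For a continuous function $\rho\ge0$, define $b$ and $F$ from the measure $\rho\,dx$; they do not depend on its normalization. Put
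\[
\alpha(x)=\frac12\int_{-1}^1\rho(x+y)\,dy,\qquad \lambda(x)=\frac32\int_{-1}^1y\rho(x+y)\,dy .
\]
Then $\lambda=3\alpha b$ and $|b|\le1$. Also $\lambda=w*\rho'$, where $w(y)=\frac34(1-y^2)_+$ is a probability density. The net mass carried to the right across $y$ by one averaging step is
\[
J(y)=\int\rho(x)\chi_x(y)\,dx,\qquad \chi_x(y)=\one_{x\le y}-\one_{F(x)\le y},
\]
so that $F_\#\rho=\rho-J'$. If $\rho>0$, differentiation gives
\begin{equation}\label{Fprime}
2\alpha(x)F'(x)=\rho(x+1)(1-b(x))+\rho(x-1)(1+b(x))>0 .
\end{equation}
This is the familiar order preservation of HK dynamics. In this case $F$ has an inverse $g$, and $J(y)=\int_{g(y)}^y\rho$.

Finally, let $\psi(y)=E(\xi-|y|)_+$, where $\xi$ has density $\nu$. Then $\psi''=\nu-\delta_0$ and $\int\psi=\sigma^2/2$. Writing $J_t$ for the flux of $\rho_t$, we have $H_{t+1}=\nu*(H_t-J_t)$, that is,
\begin{equation}\label{Hstep}
H_{t+1}-H_t=\psi*\rho_t'-\nu*J_t .
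\end{equation}

For slowly varying densities $J\approx\rho'/3$. The next lemma is the key step. It bounds $J$ with this same leading constant for all smooth densities, however steep.

\begin{lem}[Flux inequality]\label{flux}
Let $\rho\ge0$ be smooth and integrable, with all derivatives in $L^2$. Then $\|J\|\le4\|\rho'\|$, and
\begin{equation}\label{fluxineq}
\|J\|^2\le\frac19\|\rho'\|^2+0.97\Big(\frac1{27}\|\rho''\|^2+\frac7{972}\|\rho'''\|^2\Big).
\end{equation}
\end{lem}
\begin{proof}
We may assume $\rho>0$. Indeed, the flux of $\rho+\delta e^{-x^2}$ tends to $J$ almost everywhere as $\delta\downarrow0$, and Fatou's lemma applies.

\emph{Step 1: a formula for $\|J\|^2$.} For $x<x'$, the monotonicity of $F$ gives
$\int\chi_x\chi_{x'}\,dy=(F(x)-x')_++(x-F(x'))_+$. Integrating against $2\rho(x)\rho(x')$ over $x<x'$ yields
\begin{equation}\label{J2}
\|J\|^2=\int b^2\rho\,\tilde\rho\,dx,\qquad \tilde\rho(x)=\int_0^12(1-s)\rho(x+sb(x))\,ds .
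\end{equation}
For $|y|\le1$ we have
\[
|b(x)|\rho(x+y)\le\tfrac13|\lambda(x)|+|\rho(x+y)-\alpha(x)|\le2\int_{x-1}^{x+1}|\rho'| .
\]
Together with (\ref{J2}) this proves $\|J\|\le4\|\rho'\|$.

\emph{Step 2: expansion in the confidence window.} Write $\rho(x+y)=\sum_{l\ge0}c_l(x)P_l(y)$ for $|y|\le1$, where the $P_l$ are the Legendre polynomials. The series converges uniformly in $y$, and $c_0=\alpha$, $c_1=\lambda$. Put $p_l=\int_0^12(1-s)P_l(sb)\,ds$ and
\[
\tau=\alpha b^2=\frac{\lambda b}3,\quad r_0=\sum_{l\ge2}P_l(0)c_l,\quad \tilde r=\sum_{l\ge2}p_lc_l,\quad
r_e=\sum_{l\ge2\ \rm even}c_l,\quad r_o=\sum_{l\ge3\ \rm odd}c_l .
\]
Then $\rho=\alpha+r_0$ and $\tilde\rho=\alpha+\tau+\tilde r$, so
\[
b^2\rho\tilde\rho=\frac{\lambda^2}9+\tau^2+\tau\big((1+b^2)r_0+\tilde r\big)+b^2r_0\tilde r .
\]
Since $\rho(x\pm1)=\alpha+r_e\pm(\lambda+r_o)$, we have $\alpha'=\lambda+r_o$ and $\lambda'=3r_e$. Differentiating $\tau\lambda=\lambda^3/(9\alpha)$ therefore gives
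\[
(\tau\lambda)'=9\tau\,(r_e-\tau-br_o/3).
\]
The left side has integral zero, because $|\tau\lambda|\le3\alpha^2\to0$ at infinity. Adding one sixth of it, we obtain
\begin{equation}\label{pointwise}
b^2\rho\tilde\rho+\frac{(\tau\lambda)'}6=\frac{\lambda^2}9-\frac{\tau^2}2+\tau\Gamma+b^2r_0\tilde r\le\frac{\lambda^2}9+\frac{\Gamma^2}2+b^2r_0\tilde r ,
\end{equation}
where $\Gamma=(1+b^2)r_0+\tilde r+\frac32r_e-\frac b2r_o=:\sum_{l\ge2}\Gamma_lc_l$.

\emph{Step 3: weights.} The derivatives $P_l^{(m)}$ are orthogonal for the weight $(1-y^2)^m$, with squared norms $\frac{2(l+m)!}{(2l+1)(l-m)!}$. Apply Parseval's identity to $y\mapsto\rho^{(m)}(x+y)$ for $m=1,2,3$ and integrate over $x$. The three weights have integrals $\frac43,\frac{16}{15},\frac{32}{35}$, so
\begin{equation}\label{parseval}
\frac19\|\rho'\|^2+\frac1{27}\|\rho''\|^2+\frac7{972}\|\rho'''\|^2=\sum_{l\ge1}\beta_l\|c_l\|^2 ,
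\end{equation}
\[
\beta_l=\frac1{2l+1}\Big[\frac16\frac{(l+1)!}{(l-1)!}+\frac5{72}\frac{(l+2)!}{(l-2)!}+\frac{245}{15552}\frac{(l+3)!}{(l-3)!}\Big].
\]
Terms containing the factorial of a negative integer are omitted. Thus $\beta_1=\frac19$, $\beta_2=\frac8{15}$, $\beta_3>3$ and $\beta_4>11.9$. For $l\ge4$ we have $\frac{(l+3)!}{(2l+1)(l-3)!}\ge l^5/2$, so $\beta_l\ge l^5/127$. Consequently
\[
\sum_{l\ge5\ \rm odd}\beta_l^{-1}<0.052,\qquad \sum_{l\ge6\ \rm even}\beta_l^{-1}<0.023 .
\]

\emph{Step 4: estimates uniform in $|b|\le1$.} Direct integration gives
\[
\begin{array}{c|ccc}
l&P_l(0)&p_l&\Gamma_l\\ \hline
2&-1/2&b^2/4-1/2&1/2-b^2/4\\
3&0&b^3/4-b/2&b^3/4-b\\
4&3/8&\ 3/8-5b^2/8+7b^4/24\ &\ 9/4-b^2/4+7b^4/24
\end{array}
\]
Hence $|b^2p_2|,|b^2p_3|\le\frac14$, $|p_4|\le\frac38$ and $|\Gamma_4|\le2.3$. Moreover
\[
\frac{\Gamma_2^2}{\beta_2}+\frac{\Gamma_3^2}{\beta_3}\le\frac{15}{32}\Big[\Big(1-\frac{b^2}2\Big)^2+b^2\Big(1-\frac{b^2}4\Big)^2\Big]=\frac{15}{32}\Big[1-\frac{b^4}4+\frac{b^6}{16}\Big]\le\frac{15}{32}.
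\]
For $l\ge5$ we use $|p_l|\le1$ and $|P_l(0)|\le\frac5{16}$. These give $|\Gamma_l|\le\frac32$ for odd $l$ and $|\Gamma_l|\le\frac{25}8$ for even $l$. Summing over $l\ge2$,
\begin{align*}
\sum\Gamma_l^2/\beta_l&\le\tfrac{15}{32}+\tfrac{2.3^2}{11.9}+\tfrac94(0.052)+\tfrac{625}{64}(0.023)<1.26,\\
\sum P_l(0)^2/\beta_l&\le\tfrac{15}{32}+\tfrac{9}{64\cdot11.9}+\tfrac{25}{256}(0.023)<0.49,\\
\sum(b^2p_l)^2/\beta_l&\le\tfrac{15}{128}+\tfrac1{48}+\tfrac9{64\cdot11.9}+0.075<0.23 .
\end{align*}
By the Cauchy--Schwarz inequality,
\[
\frac{\Gamma^2}2+b^2r_0\tilde r\le\big(0.63+\sqrt{0.49\cdot0.23}\,\big)\sum_{l\ge2}\beta_lc_l^2\le0.97\sum_{l\ge2}\beta_lc_l^2 .
\]
Integrate (\ref{pointwise}) and use (\ref{J2}), (\ref{parseval}) and $\|\lambda\|\le\|\rho'\|$. This gives (\ref{fluxineq}).
\end{proof}

We turn (\ref{fluxineq}) into a Lyapunov function by a small-gain argument. The rates then follow from Nash's frequency splitting \cite{Nash}.

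\medskip
\noindent\emph{Proof of Proposition \ref{decay}:} Put $Z_c=Z(k^2/3)$ and $Z_\sigma=Z(\sigma^2k^2/2)\ge Z_c$, and define
\[
M=\frac{Z_c-1}{|k|},\qquad \omega=\frac{MZ_c}{|k|}=\frac M{|k|}+M^2,\qquad V_t=\int\omega|\hat\rho_t|^2\,dk .
\]
The weight $\omega$ is comparable to $(1+k^2)^5$. Since $|\hat\rho_t|\le1/Z_c$ for $t\ge1$, and $\omega/Z_c^2$ is integrable, $V_t$ is bounded by an absolute constant.

We have $M^2\ge k^2/9+k^4/27+7k^6/972$ and $M^2-k^2/9\ge c\min(k^4,1)\omega$. Here and below $c,C$ are positive constants that may change from line to line. Lemma \ref{flux} thus gives
\begin{equation}\label{Jhat}
\int|\hat J_t|^2\le\int M^2|\hat\rho_t|^2-c\int\min(k^4,1)\,\omega|\hat\rho_t|^2 .
\end{equation}
From $\rho_{t+1}=\nu*(\rho_t-J_t')$, (\ref{reg}), $Z_c=1+|k|M$ and the Cauchy--Schwarz inequality,
\[
Z_\sigma^2|\hat\rho_{t+1}|^2\le\big(|\hat\rho_t|+|k||\hat J_t|\big)^2\le Z_c\Big(|\hat\rho_t|^2+\frac{|k|}M|\hat J_t|^2\Big).
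\]
Multiply by $M/(|k|Z_c)$, integrate, and use (\ref{Jhat}):
\begin{equation}\label{lyap}
V_{t+1}+\int\Big(\frac{Z_\sigma^2}{Z_c^2}-1\Big)\omega|\hat\rho_{t+1}|^2+c\int\min(k^4,1)\,\omega|\hat\rho_t|^2\le V_t .
\end{equation}

Since $|\hat\rho_t|\le1$, for $m\in\{2,4\}$ and $0<R\le1$ we have
\[
V_t\le CR+R^{-m}\int\min(k^m,1)\,\omega|\hat\rho_t|^2 .
\]
Take $R=V_t/(2C)$, enlarging $C$ so that $R\le1$. The last integral is then at least $cV_t^{m+1}$. With $m=4$, (\ref{lyap}) gives $V_{t+1}+cV_t^5\le V_t$. Hence $\|\rho_t\|^2\le CV_t\le Ct^{-1/4}$.

If $\sigma>\sigma_c$, then $Z_\sigma^2/Z_c^2-1\ge c\min(k^2,1)$. With $m=2$ we get $V_{t+1}+cV_{t+1}^3\le V_t$, and so $V_t\le Ct^{-1/2}$. Summing (\ref{lyap}) also gives $\sum_{s>t}\|\rho_s'\|^2\le CV_t$. This proves (\ref{diff}). \hfill$\Box$

\medskip
\noindent\emph{Proof of Proposition \ref{clt}:}
\emph{Step 1: compactness.} By (\ref{Hstep}), (\ref{diff}) and $\|J_t\|\le4\|\rho_t'\|$,
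\begin{equation}\label{time}
\|H_{t'}-H_t\|\le C(t'-t)^{1/2}t^{-1/4}\qquad(2\le t\le t').
\end{equation}
Summing over dyadic intervals gives $\|H_t-H_2\|\le Ct^{1/4}$.

For a large integer $T$ and $s>0$, let $t=\lceil sT\rceil+1$. Define $H^T,\rho^T,\alpha^T,b^T,\lambda^T,r^T,J^T$ at $(s,x)$ to be the values at $\sqrt T x$ of
\[
H_t,\quad \sqrt T\rho_t,\quad \sqrt T\alpha_t,\quad b_t,\quad T\lambda_t,\quad T(\rho_t-\alpha_t),\quad TJ_t ,
\]
respectively. Then $\rho^T=\partial_xH^T$ and $\|\rho^T(s)\|^2\le Cs^{-1/2}$. For each $s_0>0$, the functions $\partial_x\rho^T,\lambda^T,r^T,J^T$ are bounded in $L^2((s_0,\infty)\times\R)$. Here we used (\ref{diff}) and $\|\rho_t-\alpha_t\|\le\|\rho_t'\|$.

By (\ref{time}) and the inequality $\|f\|_\infty^2\le2\|f\|\|f'\|$, the $H^T$ are asymptotically equicontinuous on $s\ge s_0$. Along a subsequence, $H^T\to H$ locally uniformly on $(0,\infty)\times\R$. Fatou's lemma gives
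\begin{equation}\label{init}
\|H(s)-\one_{x>0}\|\le Cs^{1/4}.
\end{equation}
In particular each $H(s)$ is a distribution function. Let $\rho=\partial_xH$. Then $\partial_x\rho^T\rightharpoonup\rho_x$. Also $\rho^T\to\rho$ in $L^2_{\rm loc}$, because for any test function $\phi$
\[
\iint\phi\,(\rho^T-\rho)^2=-\iint(H^T-H)\,\partial_x\big(\phi\,(\rho^T-\rho)\big)\to0 .
\]
It follows that $\alpha^T\to\rho$ in $L^2_{\rm loc}$ and $\lambda^T\rightharpoonup\rho_x$.

\emph{Step 2: the limiting flux.} From the definition of $J$ and $\rho_tb_t=\lambda_t/3+b_t(\rho_t-\alpha_t)$,
\[
\iint J^T\phi=\iint\Big(\frac{\lambda^T}3+b^Tr^T\Big)\int_0^1\phi\big(s,x+\theta b^T/\sqrt T\big)\,d\theta .
\]
So, along a further subsequence, $J^T\rightharpoonup\rho_x/3+j$, where $j$ is the weak $L^2$ limit of $b^Tr^T$. Since $\lambda^T=3\sqrt T\alpha^Tb^T$, the bounded functions $b^T$ tend to zero locally in measure on $\{\rho>0\}$. Hence $j=0$ a.e.\ on $\{\rho>0\}$. Passing to the limit in (\ref{Hstep}) and differentiating in $x$,
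\begin{equation}\label{limit}
\rho_s=(\kappa\rho_x-j)_x,\qquad\kappa=\sigma^2/2-1/3 .
\end{equation}

\emph{Step 3: $j$ vanishes.} Locally in $s>0$ we have $\rho\in L^2(H^1)$ and $\rho_s\in L^2(H^{-1})$, so the usual chain rule is valid. Let $G_\delta(r)=\int_0^r\min(z/\delta,1)\,dz$, and test (\ref{limit}) with $G_\delta'(\rho)\phi$, where $\phi\ge0$. Both $G_\delta'(\rho)$ and $\rho_x$ vanish a.e.\ on $\{\rho=0\}$, so the terms containing $j$ drop out:
\[
-\iint G_\delta(\rho)\phi_s+\kappa\iint G_\delta'(\rho)\rho_x\phi_x=-\kappa\iint G_\delta''(\rho)\rho_x^2\,\phi .
\]
As $\delta\downarrow0$, the left side tends to $\iint j\phi_x$, by (\ref{limit}). The right side has a sign that does not depend on $\phi\ge0$. Thus $j(s,\cdot)$ is monotone for a.e.\ $s$. It belongs to $L^2(\R)$, so it is zero.

\emph{Step 4: conclusion.} We have shown that $\rho_s=\kappa\rho_{xx}$. If $\kappa\le0$, then $\|\rho(s)\|$ is nondecreasing. The functions $H(s)$ are then uniformly H\"older continuous as $s\downarrow0$, contrary to (\ref{init}). Hence $\kappa>0$, and $\rho(s)$ is the convolution of $\rho(s_0)$ with $N(0,2\kappa(s-s_0))$. Letting $s_0\downarrow0$ and using (\ref{init}), we find that $\rho(s)$ is the density of $N(0,2\kappa s)$. This limit does not depend on the subsequence, and $s=1$ gives the result. \hfill$\Box$

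\medskip
Next we construct clusters. We solve for the logarithmic derivative $u=\rho'/\rho$, which turns a localized density into a front. Reducing a nonlocal equation to an ODE by a preconditioner and a rescaling follows Scheel and Tao \cite{ST}. We write $C_b^m$ for the functions with bounded continuous derivatives of orders $0,\dots,m$.

\medskip
\noindent\emph{Proof of Theorem \ref{main} (iii):} Here $\sigma^2/2=1/3-\eta^2/45$, and $4\le A<5$ because $9/5<K\le3$.

\emph{Step 1: the equation for $u$.} For small $u\in C_b^0$ let $\rho=\exp\int_0^xu$, which need not be integrable, and let $U(x,y)=\int_x^{x+y}u$. Then
\[
b(x)=\int_{-1}^1ye^{U(x,y)}dy\Big/\int_{-1}^1e^{U(x,y)}dy .
\]
With $\Phi$ the distribution function of the noise, set
\[
R(x)=\int\rho(z)\big[\Phi(x-F(z))-\one_{z<x}\big]dz=(\psi*\rho'-\nu*J)(x),
\]
\[
\mathcal E(u)(x)=\frac{R-R''}{\rho}(x)=u(x)+\int e^{U(x,y)}\big[(\Phi-\Phi'')(-y-b(x+y))-\one_{y<0}\big]dy .
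\]
If $\mathcal E(u)=0$ and $\rho$ is integrable, then $R$ is a bounded solution of $R''=R$, so $R=0$. By (\ref{Hstep}), $\rho/\int\rho$ is then a stationary cluster.

By the exponential decay in Definition \ref{regular}, $\mathcal E$ is a smooth function of $(u,\eta^2)$ near $(0,0)$ with values in $C_b^0$. It vanishes at $u=0$ and maps odd functions to odd functions. For $\|u\|_\infty=O(\eta)$, Taylor's formula gives
\begin{equation}\label{taylor}
\mathcal E(u)=\mathcal Lu+\eta^2T_1u+T_2(u,u)+T_3(u,u,u)+O(\eta^4),
\end{equation}
and the derivative of the remainder with respect to $u$ is $O(\eta^3)$.

Call an $m$-linear operator \emph{localized} if it has the form $\int\prod_{i=1}^mu_i(x+y_i)\,\gamma(dy)$, where $\gamma$ is a finite signed measure with all absolute moments finite. Products and compositions of localized operators are localized. Expanding the formulas for $b$ and $\mathcal E$ shows that $\mathcal L,T_1,T_2,T_3$ are localized.

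\emph{Step 2: preconditioning.} To first order $J=w*u/3$. Hence $\mathcal L$ has the symbol
\[
\frac{1+k^2}{k^2}D(k),\qquad D(k)=1-\hat\nu(k)\Big(1+\frac{k^2}3\hat w(k)\Big),
\]
with $\nu$ taken at $\sigma=\sigma_c$. For $k\ne0$, (\ref{reg}) gives $D\ge1-(1+k^2/3)/Z(k^2/3)>0$. Near zero, $D=Ak^4/45+O(k^6)$, and $D-1$ is a Schwartz function. Thus
\[
\mathcal P(k)=\frac{k^4}{(1+k^2)^2D(k)}
\]
is smooth and positive, with $\mathcal P(0)=45/A$. The functions $\mathcal P^{\pm1}-1$ and all their derivatives lie in $L^2$. By Plancherel's theorem and the Cauchy--Schwarz inequality, the multipliers $\mathcal P^{\pm1}$ are localized operators. Since $\mathcal{PL}$ has the symbol $k^2/(1+k^2)$, we have $\mathcal{PL}(v-v'')=-v''$ for all $v\in C_b^2$.

For $W\in C_b^2$ put
\[
u(x)=\eta\,(W-\eta^2W'')(\eta x),\qquad \mathcal G_\eta(W)(X)=\eta^{-3}(\mathcal{PE}(u))(X/\eta).
\]
The first term of (\ref{taylor}) contributes exactly $-W''$ to $\mathcal G_\eta$. In the next three terms we may replace $u$ by $\eta W(\eta\,\cdot)$, at a cost $O(\eta)$ in $\mathcal G_\eta$. A localized $m$-linear operator applied to $W(\eta\,\cdot)$ equals, at $x=X/\eta$,
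\[
\gamma(\R^m)\,W^m+\eta\Big(\int\sum_iy_i\,d\gamma\Big)W^{m-1}W'
\]
plus an $m$-linear remainder of norm $O(\eta^2)$ from $C_b^2$ to $C_b^0$. So there are constants $a_0,\dots,a_3$ with
\begin{equation}\label{Geta}
\mathcal G_\eta(W)=-W''+\eta^{-1}a_0W^2+a_1W+a_2WW'+a_3W^3+O(\eta).
\end{equation}
The error and its derivative in $W$ are $O(\eta)$, uniformly on bounded subsets of $C_b^2$.

\emph{Step 3: the coefficients.} To identify the $a_i$ it suffices to take $W$ with bounded derivatives of all orders. Each derivative of $\rho$ or $u$ then contributes a factor $\eta$. Up to errors $O(\eta^4\rho)$,
\begin{gather*}
\rho b=\frac{\rho'}3+\frac{\rho'''}{30}-\frac{\rho'\rho''}{18\rho},\qquad
J=\rho b-\frac{(\rho b^2)'}2=\rho b-\frac{(\rho u^2)'}{18},\\
\nu*J=J+\frac{\rho'''}9,\qquad\psi*\rho'=\frac{\sigma^2}2\rho'+\frac K{54}\rho''',\qquad R''=0 .
\end{gather*}
Insert $\rho''/\rho=u'+u^2$ and $\rho'''/\rho=u''+3uu'+u^3$, and note that $\frac K{54}-\frac19-\frac1{30}=-\frac A{45}$. This gives
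\[
\mathcal E(u)=-\frac1{45}\big(Au''+Buu'+\eta^2u-(5-A)u^3\big)+O(\eta^4).
\]
Hence $a_0=0$, and (\ref{Geta}) reads $\mathcal G_\eta=\mathcal G_0+O(\eta)$, where
\[
-A\,\mathcal G_0(W)=AW''+BWW'+W-(5-A)W^3 .
\]
By (\ref{consts}), $W_0(X)=-h\tanh(qX)$ is a zero of $\mathcal G_0$.

\emph{Step 4: persistence.} The derivative of $-A\,\mathcal G_0$ at $W_0$ is
\[
\mathcal AY=AY''+B(W_0Y)'+\big(1-3\tanh^2(qX)\big)Y .
\]
Its characteristic polynomial at $+\infty$ is $Ar^2-Bhr-2$, whose roots have opposite signs. The equation therefore has an exponential dichotomy on $[0,\infty)$ \cite{Coppel}. On this half-line, every bounded continuous right side has a $C_b^2$ solution, and the $C_b^2$ solutions of $\mathcal AY=0$ form a line. This line is spanned by $W_0'$. As $W_0'(0)\ne0$, the condition $Y(0)=0$ selects exactly one solution. By odd reflection, $\mathcal A$ is an isomorphism from the odd functions in $C_b^2$ onto the odd functions in $C_b^0$.

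For small $\eta$, the contraction principle now gives an odd zero $W=W_0+O(\eta)$ of $\mathcal G_\eta$. Thus $\mathcal E(u)=0$, where $u$ is odd and $u(x)=\eta(-h\tanh(q\eta x)+O(\eta))$ uniformly in $x$. The corresponding $\rho$ is even and satisfies
\[
\rho(X/\eta)=\cosh^{-h/q}(qX)\,e^{O(\eta|X|)} .
\]
It decays exponentially, so it defines a stationary cluster. Dominated convergence gives the limiting shape. \hfill$\Box$

\medskip
It remains to treat Laplace noise, for which the stationary equation admits a comparison argument.

\medskip
\noindent\emph{Proof of Theorem \ref{laplace}:} The condition $\sigma<\sigma_c$ means $a^2<1/3$. Here $\psi=a^2\nu$, and $\hat\nu$ has no zeros. By (\ref{Hstep}), a positive probability density with bounded $u=\rho'/\rho$ is stationary if and only if $a^2\rho'=J$, that is,
\begin{equation}\label{lapeq}
-u(y)=\frac1{a^2\rho(y)}\int_y^{g(y)}\rho(z)\,dz .
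\end{equation}

\emph{Necessity.} Let $a^2\ge1/3$ and suppose that $\rho$ is a stationary cluster. As a convolution with $\nu$, it is positive and satisfies $|u|\le1/a$ and $a^2\rho''\le\rho$. By (\ref{Fprime}) and (\ref{lapeq}) it is $C^2$, and so $u'\le a^{-2}$.

Let $\ell=\sup|u|>0$. The function $y\mapsto\rho(x+y)e^{-\ell y}$ is nonincreasing, and $y\mapsto\rho(x+y)e^{\ell y}$ is nondecreasing. Comparing with the means of the weights $e^{\pm\ell y}$ on $[-1,1]$, we get
\[
|b|\le L:=\coth\ell-1/\ell<\ell/3\le a^2\ell .
\]
After a reflection if necessary, there is a point $y$ with $u(y)<-L/a^2$. Since $u'\le a^{-2}$, the density decreases on $[y,y+L]$. Also $g(y)-y=-b(g(y))\le L$. Now (\ref{lapeq}) gives $-u(y)\le L/a^2$, a contradiction.

\emph{Sufficiency.} Let $a^2<1/3$. Fix $q>0$ with $(1-q^2)/3>a^2$, and put $\theta(x)=\tanh(qx)$ and $v_0=\eta\theta$, where $\eta>0$ is small. Let $\mathcal K$ be the set of odd continuous functions $v$ with $v_0\le v\le a^{-2}$ on $[0,\infty)$. For $v\in\mathcal K$ put $\rho_v=\exp(-\int_0^xv)$, and let $\mathcal Tv$ be the right side of (\ref{lapeq}) computed from $\rho_v$. Each $\rho_v$ is even, unimodal and exponentially decaying. It therefore suffices to find a fixed point of $\mathcal T$.

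First we compare the averaging maps. For an even density and $x\ge0$, $F(x)$ is the mean of $|z|\one_{|z|>1-x}$ under that density restricted to $[x-1,x+1]$. This function is nondecreasing in $|z|$, while $\rho_v/\rho_{v_0}$ is nonincreasing in $|z|$. Chebyshev's association inequality gives $F_v\le F_{v_0}$ on $[0,\infty)$. Hence $g_v\ge g_{v_0}$ there.

Next we estimate $d(y)=g_{v_0}(y)-y$. For the density $\rho=\rho_{v_0}$,
\[
-b(x)=\frac\eta3\int w(y)\,\theta(x+y)\frac{\rho(x+y)}{\alpha(x)}\,dy .
\]
The quotient is $1+O(\eta)$, and its $x$-derivative is $O(\eta)$. So $b+\frac\eta3w*\theta$ is an odd function which is $O(\eta^2)$ together with its derivative. It is therefore $O(\eta^2\theta)$ on $[0,\infty)$. For $x\ge0$ and $|y|\le1$, the addition formula for $\tanh$ gives
\[
\theta(x+y)+\theta(x-y)=\frac{2\theta(x)(1-\theta(y)^2)}{1-\theta(x)^2\theta(y)^2}\ge2(1-q^2)\theta(x).
\]
Thus $-b\ge(1-q^2-C\eta)v_0/3$ on $[0,\infty)$. Since $d(y)=-b(y+d(y))$ and $|b|+|b'|\le C\eta$, we obtain
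\[
(1-q^2-C\eta)\,v_0(y)/3\le d(y)\le C\eta\qquad(y\ge0).
\]
For $v\in\mathcal K$, $y\ge0$ and small $\eta$, it follows that
\[
\mathcal Tv(y)\ge a^{-2}\int_0^{d(y)}e^{-s/a^2}ds\ge\frac{1-q^2-C\eta}{3a^2}\,v_0(y)\ge v_0(y).
\]
Also $\mathcal Tv(y)\le a^{-2}$, because $\rho_v$ decreases on $[0,\infty)$ and $g_v(y)\le y+1$. As $\mathcal Tv$ is odd, $\mathcal T$ maps $\mathcal K$ into itself.

The set $\mathcal K$ is convex and closed under locally uniform convergence, and $\mathcal T$ is continuous for this topology. By (\ref{Fprime}), $F_v'\ge e^{-2/a^2}$, so the functions $\mathcal Tv$ are uniformly Lipschitz. Hence $\mathcal T(\mathcal K)$ is relatively compact, and the Schauder--Tychonoff theorem gives a fixed point. \hfill$\Box$

\section{Examples}\label{examples}

For Gaussian noise $K=3$, so $A=4$, $B=9/2$, $h=1$ and $q=(\sqrt{209}-9)/32$. As $\sigma\uparrow\sigma_c\approx0.816\,\epsilon$, the rescaled cluster approaches a multiple of
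\[
\cosh^{-(9+\sqrt{209})/4}(qx).
\]
For $\sigma=\epsilon$, every initial distribution spreads with asymptotic variance $\epsilon^2/3$ per step, in the sense of Theorem \ref{main} (ii). This is one third of the value for non-interacting agents.

For a bounded example, let $Y_1,\dots,Y_N$ be i.i.d.\ with an even, smooth, compactly supported density, variance one and $EY_1^4<3$. Put $\zeta=N^{-1/2}\sum Y_i$. There are $k_0>0$ and $\vartheta<1$ such that $|Ee^{ikY_1}|$ is at most $e^{-k^2/2}$ for $|k|\le k_0$, and at most $\min(\vartheta,Ck^{-6})$ otherwise. Hence $|Ee^{ik\zeta}|$ is at most $e^{-k^2/2}$ for $|k|\le k_0\sqrt N$, and at most $C\vartheta^{N-1}N^3k^{-6}$ otherwise. So $\sigma\zeta$ is regular for large $N$.

The amplitude of this noise is at least $2\sigma$, which exceeds $\epsilon$ when $\sigma$ is close to $\sigma_c$. By \cite{SGCC}, no finite population of two or more agents then reaches quasi-synchronization. Nevertheless, if the agents are sampled from the cluster of Theorem \ref{main} (iii), Lemma \ref{LLN} shows that $S_n(t)$ converges as $n\to\infty$ to the same positive number for every $t\ge1$.

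\section{Conclusions}\label{concl}

For an infinite HK population on the line with regular or Laplace noise, the critical variance for the existence of a stationary cluster is $2\epsilon^2/3$. For regular noise, including Gaussian noise, we also proved dispersal from every initial law at and above this value, a central limit theorem above it, and the limiting shape of a family of clusters just below it.

Several points are not settled here. For regular noise, diffusive spreading is excluded for all $\sigma<\sigma_c$, but clusters are constructed only near $\sigma_c$. For Laplace noise, existence is decided for every $\sigma$, but dispersal is not proved. Uniform noise belongs to neither class. Finally, we let $n\to\infty$ before $t\to\infty$, and we do not address the uniqueness or stability of the clusters, or their lifetime at finite $n$.

\end{document}
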